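# WHICH LINEAR CONSTRAINTS ARE SAFE FOR THE ALTERNATING DIRECTION METHOD IN LOG-DETERMINANT OPTIMIZATION WITH GROUP LASSO REGULARIZATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Sun and Toh proposed a three-block alternating direction method (ADM) for linearly constrained log-determinant problems with group Lasso regularization, and left its convergence open. We settle the question for a fixed penalty parameter. Call a system of linear constraints safe if the ADM converges to the solution for all groups, weights, positive definite sample covariance matrices, penalties and starting points, also when further unconstrained variables are present. For group $\ell_2$- and $\ell_\infty$-regularization, we prove that a system with a positive definite solution is safe if and only if it is equivalent to setting some entries to zero. For every other system we construct instances on which the ADM fails from almost every starting point whose primal and dual matrices are mutually inverse. The failure occurs for almost all data in an open set and almost all penalties in any prescribed compact interval. For $\ell_1$-regularization, the same characterization holds among homogeneous systems on off-diagonal entries. We also give a divergent example with three variables and one constraint.

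**Key words.** Covariance selection, log-determinant optimization, group Lasso regularization, alternating direction method, divergence

**AMS subject classifications.** 65K05, 65K10, 90C25

## 1. Introduction.

The zeros of the inverse covariance matrix of a Gaussian vector describe its conditional independence relations. When these zeros are expected to occur in groups, and some linear relations among the entries are known, the matrix can be estimated by solving

$$\min_{X\succ0}\Big\{\langle S,X\rangle-\log\det X+\sum_{g\in G}\omega_g\|X_g\|_p:\ \mathcal AX=b\Big\}.\tag{1.1}$$

Here $S\in S^n$ is a sample covariance matrix, $G$ is a family of disjoint sets of matrix positions, $\omega_g>0$, $p\in\{1,2,\infty\}$, and $b\in\Re^m$. The groups need not cover the matrix. Let $\mathcal PX=(X_g)_{g\in G}$ and $\mathcal B=\{\eta:\|\eta_g\|_q\le\omega_g,\ g\in G\}$, where $1/p+1/q=1$. The dual problem is

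$$\min\{-b^\top\lambda-\log\det Z:\ \mathcal A^*\lambda+\mathcal P^*\eta+Z=S,\ \eta\in\mathcal B,\ Z\succ0\}.\tag{1.2}$$

Yang, Sun and Toh [14] developed a Newton-CG proximal point algorithm for (1.1). As a competitor and as a source of starting points, they derived the following alternating direction method (ADM) [14, (5.3)]. For a penalty $\sigma>0$, put

$$\mathcal L(\lambda,\eta,Z,X)=-b^\top\lambda-\log\det Z+\frac\sigma2\|\mathcal A^*\lambda+\mathcal P^*\eta+Z-S+X/\sigma\|^2,$$

and iterate

$$\begin{aligned}
\lambda^{k+1}&=\arg\min\nolimits_\lambda\mathcal L(\lambda,\eta^k,Z^k,X^k),\\
\eta^{k+1}&\in\arg\min\nolimits_{\eta\in\mathcal B}\mathcal L(\lambda^{k+1},\eta,Z^k,X^k),\\
Z^{k+1}&=\arg\min\nolimits_{Z\succ0}\mathcal L(\lambda^{k+1},\eta^{k+1},Z,X^k),\\
X^{k+1}&=X^k+\sigma(\mathcal A^*\lambda^{k+1}+\mathcal P^*\eta^{k+1}+Z^{k+1}-S).
\end{aligned}\tag{1.3}$$

The classical two-block theory does not cover (1.3), and its convergence was examined in [14] only numerically. All constraints used in those experiments were *sparsity constraints*, $X_{ij}=0$ for $(i,j)\in\Omega$. Other constraints are also of statistical interest, for example equalities between entries [7]. We determine how far a convergence guarantee for (1.3) can extend.

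**1.1. Some existing results.** Chen, He, Ye and Yuan [4] showed that the three-block ADM can diverge, and that it converges when two of the coefficient matrices have orthogonal ranges. Convergence is also known for one strongly convex block and a small penalty [3, 9], and for a small dual step under error bound conditions [6]. When the third coefficient is the identity, as in (1.2), Lin, Ma and Zhang [10] proved convergence for every penalty if, among other assumptions, the third function is smooth and strongly convex with condition number below $1.0798$. Sun, Toh and Yang [12] obtained a convergent method for conic programming by updating the linear block twice in each sweep.

The closest negative result known to us is due to Xu and Wang [13]. They constructed periodic orbits, including an attracting one, for problems whose third block is a nonnegative slack and whose first two blocks are specially chosen strongly convex quadratics. The examples in [4, 13] do not decide the question for (1.3). In (1.2) the three functions are prescribed, and the second coefficient merely selects entries. We shall prescribe $\mathcal A$ and $b$ as well.

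**1.2. Safe constraint systems.** We start from a system $\mathcal AX=b$ on $S^{n_0}$ and make the following assumption.

ASSUMPTION 1. *The mapping $\mathcal A$ is surjective, and $\mathcal AX=b$ has a positive definite solution.*

For $n\ge n_0$, we impose the system on the leading $n_0\times n_0$ block of $X\in S^n$. We call it *$p$-safe* if the iterates $X^k$ converge to the solution of (1.1) for every $n\ge n_0$, all groups and weights, every $S\succ0$, every fixed $\sigma>0$ and every starting point.

Our negative results give much more than one nonconvergent orbit. Fix the constraints, $n$, $p$ and $G$, and give all groups the same weight $\omega$. We say that the ADM *fails on* $[\sigma_1,\sigma_2]$ if there is a nonempty open set $\mathcal O\subset S^n_{++}\times(0,\infty)$ with the following property. For almost every $(\sigma,S,\omega)\in[\sigma_1,\sigma_2]\times\mathcal O$ and almost every $(Z^0,\eta^0)$ with $Z^0\succ0$, the sequence started with $X^0=(Z^0)^{-1}$ does not satisfy $X^k\to\bar X$, where $\bar X$ solves (1.1). The relation $X^k=(Z^k)^{-1}$ holds automatically for $k\ge1$.

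**1.3. Motivation and contributions.** The experiments in [14] leave open whether the form of the constraints matters. We show that it is decisive. Throughout, $0<\sigma_1<\sigma_2$ are arbitrary.

- For $p\in\{2,\infty\}$, a system is safe exactly when it is equivalent to sparsity constraints. For every other system there are $n$ and $G$ for which the ADM fails on $[\sigma_1,\sigma_2]$ (Theorem 5.3).
- For $p=1$, the same holds among homogeneous systems that involve only off-diagonal entries. Prescribing the values of entries is always $1$-safe. Thus the constraint $X_{11}=1$ is safe for the Lasso and unsafe for the group Lasso.
- With $n=3$, an off-diagonal $\ell_1$-penalty and the constraint $X_{12}+X_{13}=1$, the ADM fails on $[\sigma_1,\sigma_2]$ (Theorem 5.1).

The proof uses nearly singular solutions, near which the $Z$-step acts almost as an orthogonal projection. The iteration then has slow, weakly damped oscillations, as Douglas–Rachford splitting does for subspaces at a small angle [1]. The sequential updating of $\lambda$ and $\eta$ makes the equations of these oscillations nonsymmetric, so that tuning two frequencies together causes growth. This mechanism is known in mechanics as flutter [2]. Our task is to produce it from log-determinant data for an arbitrary given system, and then to exclude convergence after an excursion.

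**1.4. Notation.** The space $S^n$ of symmetric matrices carries the Frobenius inner product, which we extend *bilinearly* to complex matrices. Its standard orthonormal basis is $\{E_e\}$, where $e=(i,j)$ and $i\le j$. The symbol $\oplus$ forms block diagonal matrices, and a leading block is padded with zeros when needed. Let $\mathcal U$ be the range of $\mathcal A^*$, let $P$ be the orthogonal projector onto $\mathcal U$, and put $P^\perp=I-P$ and $\hat X=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}b$.

Adjoints are taken in $S^n$. We put $\mathcal C=\mathcal P^*\mathcal B$, and write $\Pi_{\mathcal C}$ and $N_{\mathcal C}$ for its projection and normal cone. In all our counterexamples $G$ is invariant under transposition, so the $\eta$-step coincides with the explicit formula [14, (5.5)].

**1.5. Organization.** Section 2 reformulates the ADM, and Section 3 proves convergence under sparsity constraints. Section 4 develops criteria for instability and divergence. Section 5 contains the constructions and the characterization. Section 6 concludes.

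## 2. The ADM as a fixed point iteration.

The regularizer in (1.1) is the support function of the compact convex set $\mathcal C=-\mathcal C$. Hence $\bar X\succ0$ solves (1.1) if and only if, for some $\bar V\in\mathcal C$,

$$P\bar X=\hat X,\qquad-\bar X\in N_{\mathcal C}(\bar V),\qquad S-\bar X^{-1}-\bar V\in\mathcal U.\tag{2.1}$$

We call $(\bar X,\bar V)$ a *KKT pair*. One exists whenever $S\succ0$. The matrix $\bar X$ is unique, and the admissible $\bar V$ form a convex set.

The proximal mapping of $-\sigma^{-1}\log\det$ is $\psi(W)=\frac12\big(W+(W^2+4I/\sigma)^{1/2}\big)$; see [14, Proposition 2.3]. It is an analytic diffeomorphism of $S^n$ onto $S^n_{++}$, with inverse $Z\mapsto Z-Z^{-1}/\sigma$. Define $\Psi(W,\xi)=(W^+,\xi^+)$ on $S^n\times\mathcal U$ by

$$\begin{gathered}Z=\psi(W),\qquad R=\xi+P^\perp(S-2Z+W)-\hat X/\sigma,\\ V=\Pi_{\mathcal C}(R),\qquad W^+=Z+R-V,\qquad\xi^+=PV.\end{gathered}\tag{2.2}$$

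For the iterates of (1.3), put $V^k=\mathcal P^*\eta^k$, $W^k=Z^k-X^k/\sigma$ and $\xi^k=PV^k$.

PROPOSITION 2.1. *The following statements hold.*

(a) *We have $X^k=(Z^k)^{-1}\succ0$ for $k\ge1$. Whenever this relation holds, $(W^{k+1},\xi^{k+1})=\Psi(W^k,\xi^k)$.*

(b) *The fixed points of $\Psi$ are the points $(\bar X^{-1}-\bar X/\sigma,P\bar V)$, where $(\bar X,\bar V)$ is a KKT pair. At such a point, $R=\bar V-\bar X/\sigma$.*

(c) *If the KKT pair is unique and $X^k\to\bar X$, then $(W^k,\xi^k)$ converges to the fixed point.*

*Proof.* The $Z$-step applies $\psi$ to $S-\mathcal A^*\lambda^{k+1}-V^{k+1}-X^k/\sigma$. By the $X$-step this matrix equals $W^{k+1}$, so $X^{k+1}=(Z^{k+1})^{-1}$. The first two steps are

$$\mathcal A^*\lambda^{k+1}=\hat X/\sigma+P(S-V^k-Z^k-X^k/\sigma),\qquad V^{k+1}=\Pi_{\mathcal C}(S-\mathcal A^*\lambda^{k+1}-Z^k-X^k/\sigma).$$

Substituting $Z^k+X^k/\sigma=2Z^k-W^k$ gives (a).

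For (b), put $X=Z^{-1}$. A fixed point is characterized by $R-V=-X/\sigma$ and $PV=\xi$. The relation $V=\Pi_{\mathcal C}(R)$ then becomes the second condition in (2.1). The $P$- and $P^\perp$-components of the definition of $R$ become the other two.

In (c), the vectors $W^{k+1}-Z^k\in N_{\mathcal C}(V^{k+1})$ tend to $-\bar X/\sigma$, and the $X$-step gives $P^\perp(S-Z^k-V^k)\to0$. Every cluster point of the bounded sequence $V^k$ therefore satisfies (2.1). □

## 3. Convergence under sparsity constraints.

We use the following case of Rockafellar's theorem [11, Theorem 1]; see also [5]. Let $T$ be a firmly nonexpansive self-map of a Euclidean space that has a fixed point. If $\sum_k\|x^{k+1}-T(x^k)\|<\infty$, then $x^k$ converges to a fixed point of $T$.

THEOREM 3.1. *Suppose that (1.1) has a solution $\bar X$ and that the constraints are equivalent to $X_e=c_e$ for $e\in\Omega$. If all $c_e$ vanish, or if $p=1$, then $X^k\to\bar X$ for every $\sigma>0$ and every starting point.*

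*Proof.* In the notation of (2.2), define

$$T(W,\xi)=(W^++\xi^+-\xi,\ \xi^+)=\big(Z+P^\perp(R-V)-\hat X/\sigma,\ PV\big).$$

The maps $T$ and $\Psi$ have the same fixed points. For two inputs, let $w,z,r,v$ be the differences of $W,Z,R,V$, and put $y=w-z$ and $\nu=r-v$. Since $\psi$ and $\Pi_{\mathcal C}$ are firmly nonexpansive, $\langle z,y\rangle\ge0$ and $\langle v,\nu\rangle\ge0$. Also $P^\perp r=P^\perp(y-z)$.

The difference of the outputs is $(z+P^\perp\nu,Pv)$. Subtracting it from the difference of the inputs gives $(y-P^\perp\nu,P\nu)$. The inner product of these two vectors is

$$\langle z,y\rangle+\langle P^\perp\nu,y-z-\nu\rangle+\langle P\nu,v\rangle=\langle z,y\rangle+\langle\nu,v\rangle\ge0.$$

Thus $T$ is firmly nonexpansive, and it suffices to prove $\sum_k\|\xi^{k+1}-\xi^k\|<\infty$.

Here $P$ is the coordinate projector onto $\Omega$, and $PR=\xi-\hat X/\sigma$. The convex set $\mathcal C$ is invariant under changing the sign of any coordinate. Hence each coordinate of $\Pi_{\mathcal C}(R)$ lies between zero and the corresponding coordinate of $R$. If $\hat X=0$, every coordinate of $\xi^k$, $k\ge1$, is therefore monotone and bounded. If $p=1$, then $\mathcal C$ is a box, and each coordinate is obtained by iterating a bounded nondecreasing scalar map. It is again monotone and bounded. In both cases the series converges. □

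When no group meets $\Omega$, the method reduces to a two-block ADM, as in [4]. The map $T$ corresponds to repeating the $\lambda$-step after the $\eta$-step, which is the device of [12].

## 4. Instability and divergence.

From now on all weights equal $\omega$. We call a KKT pair *regular* if two conditions hold for every $\sigma>0$:

- $\Pi_{\mathcal C}(R)$ is continuously differentiable in $(R,\omega)$ near $R=\bar V-\bar X/\sigma$ and the given weight;
- its derivative $Q$ with respect to $R$ at that point has a range $\mathcal V$ with $\mathcal U\cap\mathcal V=\{0\}$.

These conditions express strict complementarity and constraint nondegeneracy. The operator $Q$ is self-adjoint with spectrum in $[0,1]$. We call the pair *unstable at $\sigma$* if the derivative of $\Psi$ at the fixed point has a nonreal eigenvalue of modulus greater than one.

**4.1. A characteristic form.** Put $Hz=\bar Xz\bar X/\sigma$. A variation $z$ of $Z$ corresponds to the variation $(I+H)z$ of $W$. The linearization of (2.2) is therefore

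$$r=\xi-P^\perp(I-H)z,\qquad v=Qr,\qquad(I+H)z^+=z+r-v,\qquad\xi^+=Pv.\tag{4.1}$$

Let $D=(Q|_{\mathcal V})^{-1}-I$. For $\operatorname{Re}\delta>0$, put $\Phi(\delta)=(H+\delta I)(I+\delta H)^{-1}$, and define a bilinear form on the complexification of $\mathcal U\times\mathcal V$ by

$$B_\delta\big((u',v'),(u,v)\big)=\langle u'+v',\Phi(\delta)(u+v)\rangle-\delta\langle u',v\rangle+\langle v',Dv\rangle.\tag{4.2}$$

LEMMA 4.1. *At a regular KKT pair, $1$ is not an eigenvalue of (4.1). If $B_\delta$ is singular for a nonreal $\delta$ with $|1-\delta|<1$, then the pair is unstable at $\sigma$.*

*Proof.* A fixed vector of (4.1) satisfies $Hz=r-v$, $PHz=0$ and $P^\perp(z+v)=0$. Thus

$$\langle z,Hz\rangle=-\langle v,Hz\rangle=-\langle Qr,(I-Q)r\rangle\le0.$$

Hence $z=0$ and $v\in\mathcal U\cap\mathcal V$, so $\xi=0$.

Now let $(u,v)\ne0$ be a right null vector of $B_\delta$, and put $z=-(I+\delta H)^{-1}(u+v)\neq0$. Then

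$$P(Hz+\delta z+\delta v)=0,\qquad\Pi_{\mathcal V}(Hz+\delta z)=Dv,\qquad P^\perp(v+z+\delta Hz)=0.$$

Apply (4.1) to the input $(1-\delta)(z,Pv)$. The first and third identities give $r=v+Hz+\delta z$, and the second gives $Qr=v$. The output is consequently $(z,Pv)$. Thus $1/(1-\delta)$ is an eigenvalue. □

**4.2. Nearly singular solutions.** The form (4.2) has a simple limit when $\bar X$ has only very large and very small eigenvalues.

LEMMA 4.2. *Let $\bar X=\Delta_\theta+\theta^{-1}\Gamma_\theta\Lambda_\theta\Gamma_\theta^\top$, with fixed dimensions. Suppose that $\Delta_\theta\succeq0$, $\Delta_\theta=O(\theta^3)$, $\Gamma_\theta^\top\Gamma_\theta\to I$ and $\Lambda_\theta\to\Lambda\succ0$ as $\theta\downarrow0$. Let $x_\theta\to x$ and $\theta^{-1}\Gamma_\theta^\top x_\theta\Gamma_\theta\to\tilde x$, and likewise for $x'_\theta$. Then*

$$\theta^{-1}\langle x'_\theta,\Phi(\theta\zeta)x_\theta\rangle\to\zeta\langle x',x\rangle+\zeta^{-1}\langle\tilde x',\tilde x\rangle,$$

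*uniformly for $\sigma\in[\sigma_1,\sigma_2]$ and for $\zeta$ in compact subsets of $\{\operatorname{Re}\zeta>0\}$.*

*Proof.* We have $\Phi(\delta)=\delta I+(1-\delta^2)H(I+\delta H)^{-1}$. Put $\mathcal GY=\Gamma_\theta Y\Gamma_\theta^\top$, $\mathcal KY=\Lambda_\theta Y\Lambda_\theta$ and $H_0=(\sigma\theta^2)^{-1}\mathcal G\mathcal K\mathcal G^*$. Then $H-H_0=O(\theta^2)$. In the identity

$$H(I+\delta H)^{-1}-H_0(I+\delta H_0)^{-1}=(I+\delta H)^{-1}(H-H_0)(I+\delta H_0)^{-1},$$

both inverses have norm at most one. The difference is therefore $O(\theta^2)$. Finally,

$$H_0(I+\theta\zeta H_0)^{-1}=\theta^{-1}\mathcal G(\sigma\theta\mathcal K^{-1}+\zeta\mathcal G^*\mathcal G)^{-1}\mathcal G^*.$$

The inverse in the middle tends uniformly to $\zeta^{-1}I$, and $\theta^{-1}\mathcal G^*x_\theta\to\tilde x$. This gives the limit. □

**4.3. From instability to divergence.** Instability alone does not exclude convergence, because an orbit may leave the fixed point and return along a stable direction. For local diffeomorphisms, a standard argument shows that this happens only from a null set; see, e.g., [8]. The map $\Psi$ contains a projection and can lose rank, so an additional argument is needed. We give it for two configurations.

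- **(A)** We have $m=1$ and $\mathcal AI=0$, and the groups are the off-diagonal singletons.
- **(B)** One group $g_0$ consists of a position $e$ of the leading $n_0\times n_0$ block with $PE_e\ne0$ and its transpose. If $p\ne1$, it also contains one off-diagonal position $e'$ of the trailing $(n-n_0)\times(n-n_0)$ block and its transpose. The other groups are off-diagonal singletons in the trailing block, and they form a family invariant under transposition.

In both cases $P\mathcal C$ spans a line $\ell$. We regard $\Psi$ as a map of $S^n\times\ell$, which has dimension $d+1$, where $d=\dim S^n$. In case (B), write $E=E_e$ and $E'=E_{e'}$, and put $c=\|PE\|^2\in(0,1]$.

The set $\mathcal C$ is polyhedral except in case (B) with $p=2$. When it is polyhedral, $\Pi_{\mathcal C}$ agrees at each point with the projection onto the affine hull of a face. Such a projection has the form $R\mapsto QR+\omega C$, where $Q$ is an orthogonal projector. Substituting one of these finitely many formulas in (2.2) defines a *branch* of $\Psi$, which is analytic on the whole space.

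LEMMA 4.3. *Assume (A) or (B), with $\mathcal C$ polyhedral. For almost every $(\sigma,S,\omega)$, every finite composition of branches has rank at least $d$ almost everywhere.*

*Proof.* There are countably many compositions, so fix one, with projectors $Q_0,\dots,Q_{k-1}$. By analyticity and Fubini's theorem, it suffices to show that $\det(\partial W^k/\partial W^0)$ is not identically zero as a function of the data and the starting point.

Multiplying $W,\xi,S,\omega$ by $\sqrt\sigma$ replaces $(\sigma,b)$ by $(1,\beta b)$, where $\beta=\sigma^{-1/2}$. The resulting formulas are analytic for all real $\beta$ and $\omega$. We may therefore take $\sigma=1$, $b=0$ and $\omega=0$. In case (A), choose $S=Z^0=I$ and $\xi^0=0$. Every branch fixes this point, $H=I$, and $\partial W^k/\partial W^0=2^{-k}I$.

In case (B), choose $S=Z^0=sI_{n_0}\oplus I$ and $\xi^0=0$, and let $s\to\infty$. Each $Q_j$ annihilates $0\oplus I$. By induction on $j\le k$, the matrix $Z^j$ is block diagonal, $Z^j=Z^0+O(1/s)$ and $\xi^j=O(1/s)$. Put $\epsilon=s^{-2}$ and $H_jz=X^jzX^j$. Then $H_j$ preserves the block decomposition. It equals $\epsilon(I+O(\epsilon))$ on the leading block and $I+O(1/s)$ on the trailing block.

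Suppose that the determinant vanishes for all large $s$. Then the equations

$$\begin{gathered}r_j=Pv_{j-1}-P^\perp(I-H_j)z_j,\qquad v_j=Q_jr_j,\\(I+H_{j+1})z_{j+1}=(P+P^\perp H_j)z_j+Pv_{j-1}-v_j\qquad(0\le j<k)\end{gathered}\tag{4.3}$$

have a solution with $v_{-1}=0$, $z_0\ne0$ and $z_k=0$. Since $H_j\succ0$, the operator $P+P^\perp H_j$ is invertible. Hence the $v_j$ are not all zero.

Put $a_j=\langle E,v_j\rangle$, so that $Pv_j=a_jPE$. Solving (4.3) backward shows that the trailing block of $z_j$ is $O(\max_{i\ge j}\|v_i\|)$. Therefore

$$v_j=\langle E,r_j\rangle Q_jE+O\big(s^{-1}\max\nolimits_{i\ge j}\|v_i\|\big).\tag{4.4}$$

If $c=1$, then $\langle E,r_j\rangle=a_{j-1}$. Starting from $v_{-1}=0$, (4.4) gives $\max_j\|v_j\|=O(s^{-1})\max_j\|v_j\|$, a contradiction.

Let $c<1$. Write $v_j=\epsilon^j\hat v_j$ and $a_j=\epsilon^j\hat a_j$, and write the leading block of $z_j$ as $\epsilon^{j-1}\hat z_j$. Normalize so that $\max_j\|\hat v_j\|=1$. On the leading block, the two components of the last equation in (4.3) are

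$$\begin{aligned}P\hat z_j&=-\hat a_{j-1}PE+O(\epsilon)(1+\|\hat z_{j+1}\|),\\P^\perp\hat z_j&=P^\perp\hat z_{j+1}+\hat a_jP^\perp E+O(\epsilon)(\|\hat z_j\|+\|\hat z_{j+1}\|).\end{aligned}$$

Backward induction shows that the $\hat z_j$ are bounded. Thus (4.4) becomes

$$\hat v_j=\epsilon^{-1}\Big(c\hat a_{j-1}-(1-c)\sum_{i\ge j}\hat a_i+O(\epsilon)\Big)Q_jE+O(1/s).$$

Pass to a convergent subsequence, and use the same symbols for the limits. Each $\hat v_j$ is a multiple of $Q_jE$, and $\langle E,Q_jE\rangle=\|Q_jE\|^2$. Hence some $\hat a_j$ is nonzero. Moreover,

$$\hat a_j\ne0\quad\Longrightarrow\quad Q_jE\neq0\quad\Longrightarrow\quad c\hat a_{j-1}=(1-c)\sum_{i\ge j}\hat a_i.$$

We may assume that the last nonzero $\hat a_j$ is positive. The implication then makes all earlier terms positive, including $\hat a_{-1}=0$. This is a contradiction. □

PROPOSITION 4.4. *Assume (A) or (B). Suppose that, for some $S\succ0$ and $\omega>0$, there is a regular KKT pair that is unstable at every $\sigma\in[\sigma_1,\sigma_2]$. Then the ADM fails on $[\sigma_1,\sigma_2]$.*

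*Proof.* By Lemma 4.1 and the implicit function theorem, nearby data $(S,\omega)$ have a locally unique KKT pair, which depends continuously on them. By convexity it is the only KKT pair. Compactness of $[\sigma_1,\sigma_2]$ gives an open neighborhood $\mathcal O$ on which local smoothness and instability persist for all $\sigma$ in this interval.

Fix such data, and let $J$ be the derivative of $\Psi$ at its fixed point. Split $S^n\times\ell=\mathcal E_u+\mathcal E_c$ according to the eigenvalues of modulus greater than one and the remaining ones. Nonreal eigenvalues come in pairs, so $\dim\mathcal E_c\le d-1$. Choose norms and numbers $\gamma>\gamma'>1$ such that $J$ expands by at least $\gamma$ on $\mathcal E_u$ and by at most $\gamma'$ on $\mathcal E_c$. In the maximum of these norms, $\Psi-J$ has Lipschitz constant below $(\gamma-\gamma')/2$ on a small ball around the fixed point.

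Let $\mathcal N$ consist of the points whose orbits stay in this ball. Suppose that the difference of two distinct points of $\mathcal N$ has its $\mathcal E_u$-component at least as large as its $\mathcal E_c$-component. This property persists under $\Psi$, and the first component grows geometrically, which is impossible. Hence $\mathcal N$ is a Lipschitz graph over a subset of $\mathcal E_c$, and its $d$-dimensional Hausdorff measure is zero. By Proposition 2.1(c), an orbit with $X^k\to\bar X$ eventually enters $\mathcal N$. It remains to show that every $\Psi^{-k}(\mathcal N)$ is null for almost all data.

If $\mathcal C$ is polyhedral, apply Lemma 4.3. Near a point where a composition of branches has rank at least $d$, following it by a suitable linear map onto $\Re^d$ gives a submersion. The image of $\mathcal N$ under this linear map is null, and so is its preimage under the submersion.

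In case (B) with $p=2$, the set $\mathcal C$ is the product of a box and a disc in the span of $E$ and $E'$. Define branches by using $x\mapsto x$ or $x\mapsto\omega x/\|x\|$ in this plane. Each branch is analytic in $(\sigma,S,\omega,W,\xi)$ on the two sets $\pm\langle E',R\rangle>0$. Since $\langle E',R\rangle=\langle E',S-2Z+W\rangle$, both sets are connected and contain points with $W=0$, and their union has full measure.

At $W=0$ we have $\psi'(0)=I/2$ and $\partial R/\partial W=0$. The Jacobian of the branch is then block triangular, with diagonal blocks $I/2$ and $c\langle E,QE\rangle$, where $Q$ is the derivative of the chosen formula. The second block is positive because $\langle E',R\rangle\ne0$. Thus, for almost all data, each branch is a local diffeomorphism almost everywhere. Preimages of null sets under $\Psi$ are therefore null.

Finally, $(Z^0,\eta^0)\mapsto(W^0,\xi^0)$ is a submersion onto $S^n\times\ell$, so the exceptional starting points form a null set. □

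## 5. Unsafe constraints.

We first exhibit the instability in a small problem, and then construct it for an arbitrary system.

**5.1. An example with three variables.**

THEOREM 5.1. *The ADM fails on $[\sigma_1,\sigma_2]$ for the problem*

$$\min_{X\in S^3_{++}}\Big\{\langle S,X\rangle-\log\det X+\omega\sum_{i\ne j}|X_{ij}|:\ X_{12}+X_{13}=1\Big\}.$$

*Proof.* This is configuration (A). In Lemma 4.2, take $\Delta_\theta=\theta^3E_{11}$ and

$$\Gamma_\theta=\begin{pmatrix}-\theta&2\theta\\1&0\\0&1\end{pmatrix},\qquad\Lambda_\theta=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\text{so that}\quad\bar X=\begin{pmatrix}2\theta+\theta^3&0&1\\0&2/\theta&1/\theta\\1&1/\theta&1/\theta\end{pmatrix}.$$

Let $\bar V=-\sqrt2\,\omega(E_{13}+E_{23})$ and $S=\bar X^{-1}+\bar V$. For each $\theta$, a small $\omega$ makes $S\succ0$. The pair $(\bar X,\bar V)$ is a regular KKT pair. Indeed, $\mathcal U$ is spanned by $u=(E_{12}+E_{13})/\sqrt2$, $\mathcal V$ is spanned by $E_{12}$, and $D=0$. In the notation of Lemma 4.2,

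$$\tilde E_{12}=\frac1{\sqrt2}\begin{pmatrix}-2&2\\2&0\end{pmatrix},\qquad\tilde E_{13}=\frac1{\sqrt2}\begin{pmatrix}0&-1\\-1&4\end{pmatrix}.$$

In the basis $(u,0),(0,E_{12})$, the matrix of $\theta^{-1}B_{\theta\zeta}$ therefore tends to

$$\zeta\begin{pmatrix}1&0\\1/\sqrt2&1\end{pmatrix}+\zeta^{-1}\begin{pmatrix}11/2&2\sqrt2\\2\sqrt2&6\end{pmatrix}.$$

Its determinant is $\zeta^{-2}(\zeta^4+\frac{19}2\zeta^2+25)$. Since $(19/2)^2<100$, the squares of its zeros are nonreal. It thus has a nonreal zero with positive real part.

Choose a small closed disc around this zero that avoids both axes and the other zeros. By Rouché's theorem, for small $\theta$ and every $\sigma\in[\sigma_1,\sigma_2]$, the form $B_{\theta\zeta}$ is singular at some point of the disc. Also $|1-\theta\zeta|<1$ on the disc for small $\theta$. Lemma 4.1 and Proposition 4.4 complete the proof. □

**5.2. An arbitrary constraint system.** For a general system we have little control over the leading block of the solution. We therefore leave it fixed and create the oscillations with additional variables.

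THEOREM 5.2. *Let Assumption 1 hold, and suppose that the system is not equivalent to sparsity constraints. If $p=1$, assume also that $b=0$ and that $\mathcal A$ involves only off-diagonal entries. Then there are $n\geq n_0$ and $G$ for which the ADM fails on $[\sigma_1,\sigma_2]$. One group has at most four positions, and all other groups are singletons.*

*Proof.* **Step 1: the group $g_0$.** Let $\Omega$ consist of the positions at which every solution of $\mathcal AX=b$ vanishes. There is $e\notin\Omega$ with $PE_e\ne0$, since otherwise the solution set would be $\{X:X_\Omega=0\}$.

If $p\ne1$, choose a feasible $X_0\succ0$ with $\chi:=(X_0)_e\ne0$. This is possible because the positive definite solutions form a nonempty relatively open subset of the solution set. If $p=1$, take $X_0=I$ and $\chi=0$. In that case $e$ is off-diagonal, and $E_e\notin\mathcal U$ because $b=0$ and $e\notin\Omega$. Put

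$$n_1=n_0+2,\qquad e'=(n_0+1,n_0+2),\qquad X_1=X_0\oplus\begin{pmatrix}1+|\chi|&\chi\\\chi&1+|\chi|\end{pmatrix}.$$

Define $g_0$ as in (B), and let $\mathcal C_0$ be the corresponding factor of $\mathcal C$. We choose $V_0\in\mathcal C_0$ and a unit vector $h\in S^{n_1}$ as follows.

- For $p=1$, $\mathcal C_0$ is an interval. Take $V_0=0$ and $h=E_e$.
- For $p=\infty$, $\mathcal C_0$ is a rhombus. The entries of $X_1$ in $g_0$ are equal and nonzero, so $\langle X_1,\cdot\rangle$ is minimized on an edge. Let $V_0$ be its midpoint and $h$ its direction.
- For $p=2$, $\mathcal C_0$ is a disc. Let $V_0$ minimize $\langle X_1,\cdot\rangle$ on it, and let $h$ be the tangent direction there.

In each case $\|V_0\|\le\omega$, and $\Pi_{\mathcal C_0}$ is smooth near $V_0-X_1/\sigma$, jointly with $\omega$. Its derivative there is $(1+D_0)^{-1}h\langle h,\cdot\rangle$, where $D_0=\|(X_1)_{g_0}\|_2/(\sigma\omega)$ for $p=2$ and $D_0=0$ otherwise. Moreover,

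$$Ph\ne0,\qquad h\notin\mathcal U,\qquad\operatorname{rank}h\ge2.\tag{5.1}$$

**Step 2: tuning two frequencies.** On the space of matrices $x=u+\alpha h$, $u\in\mathcal U$, use an orthonormal basis of $\mathcal U$ followed by $h$. The bilinear form $\langle x',x\rangle-\alpha\langle u',h\rangle$ has the matrix

$$\mathbf M=\begin{pmatrix}I&0\\\mathbf c^\top&1\end{pmatrix},\qquad\text{with}\quad\mathbf M^{-1}=\begin{pmatrix}I&0\\-\mathbf c^\top&1\end{pmatrix},$$

where $\mathbf c$ is the coordinate vector of $Ph$. Since $\|\mathbf c\|<1$, the symmetric part of $\mathbf M^{-1}$ is positive definite. For linear functionals $l_1,l_2$ on this space, written as coordinate vectors,

$$l_1^\top\mathbf M^{-1}l_2-l_2^\top\mathbf M^{-1}l_1=l_1(Ph)\,l_2(h)-l_1(h)\,l_2(Ph).\tag{5.2}$$

There is $f_1\in\Re^{n_1}$ such that $hf_1$ and $(Ph)f_1$ are linearly independent. Otherwise $(Ph)f=\mu(f)hf$ whenever $hf\ne0$. Comparing $f$, $f'$ and $f+f'$ shows that $\mu(f)=\mu(f')$ when $hf$ and $hf'$ are independent. As $\operatorname{rank}h\ge2$, $\mu$ would be constant, so $Ph=\mu h$, contrary to (5.1).

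We can therefore choose $f_2,f_3$ so that (5.2) is nonzero for $l_i(x)=f_1^\top xf_{i+1}$, $i=1,2$. Replacing $f_2,f_3$ by independent linear combinations, we make $l_1,l_2$ orthonormal for the symmetric part of $\mathbf M^{-1}$. We then scale the three vectors by a common small factor so that $\sum_if_if_i^\top\prec X_1$. If $\mathbf L$ has rows $l_1^\top,l_2^\top$, then

$$\mathbf L\mathbf M^{-1}\mathbf L^\top=\begin{pmatrix}\kappa&\tau\\-\tau&\kappa\end{pmatrix},\qquad\kappa>0,\quad\tau\ne0.\tag{5.3}$$

Put $n_2=n_1+3$ and $F=\big[f_1,f_2,f_3,(X_1-\sum_if_if_i^\top)^{1/2}\big]\in\Re^{n_1\times n_2}$. Then $FF^\top=X_1$.

**Step 3: a model form.** For small $\theta>0$, set

$$\omega=\theta^{-2},\qquad\rho=\frac{1-\theta^3}\theta,\qquad\Gamma_\theta=\begin{pmatrix}\sqrt\theta F\\I_{n_2}\end{pmatrix},\qquad X_\theta=\theta^3(X_1\oplus0)+\rho\,\Gamma_\theta\Gamma_\theta^\top.$$

The diagonal blocks of $X_\theta$ are $X_1$ and $\rho I$. The Schur complement of the second block is $\theta^3X_1$, so $X_\theta\succ0$.

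Let $\mathcal Y=\{Y\in S^{n_2}:Y_{12}=Y_{13}=0\}$. Consider (4.2) with $\bar X=X_\theta$, with $v=\alpha h\oplus\theta Y$ for $Y\in\mathcal Y$, and with last term $D_0\alpha'\alpha$. Denote the resulting form in $(u,\alpha,Y)$ by $B^\circ_\delta$. Step 4 will approximate it by the form of an actual instance.

With $x=u+\alpha h$, we have $\theta^{-1}\Gamma_\theta^\top(u+v)\Gamma_\theta=F^\top xF+Y$. Since $D_0=O(\theta^2)$, Lemma 4.2 gives

$$\theta^{-1}B^\circ_{\theta\zeta}\to\zeta\big(\langle x',x\rangle-\alpha\langle u',h\rangle\big)+\zeta^{-1}\langle F^\top x'F+Y',F^\top xF+Y\rangle.\tag{5.4}$$

Eliminating $Y$ leaves only the $(1,2)$ and $(1,3)$ entries of $F^\top xF$ and their transposes. These entries are $l_1(x)$ and $l_2(x)$, so the Schur complement is $\zeta\mathbf M+2\zeta^{-1}\mathbf L^\top\mathbf L$. Up to a nonzero constant and a power of $\zeta$, the determinant of the limit in (5.4) is thus

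$$\det(\zeta^2I_2+2\mathbf L\mathbf M^{-1}\mathbf L^\top)=(\zeta^2+2\kappa)^2+4\tau^2.$$

It has a nonreal zero with positive real part. Choose a small closed disc $\mathcal D$ around this zero that avoids both axes and the other zeros. Now fix $\theta$ so small that the following hold:

1. On $\partial\mathcal D$, for all $\sigma\in[\sigma_1,\sigma_2]$, the determinants of the two sides of (5.4) differ by less than half the modulus of the limiting one.
2. We have $|1-\theta\zeta|<1$ on $\mathcal D$.
3. We have $\theta^{-3}X_1^{-1}+V_0\succ0$.

The third requirement can be met because $\|V_0\|\le\theta^{-2}$. The leading block of $X_\theta^{-1}$ is $\theta^{-3}X_1^{-1}$, so we can also fix $t>0$ with

$$X_\theta^{-1}+(V_0\oplus tI)\succ0.\tag{5.5}$$

**Step 4: realization by singleton groups.** A singleton group contributes its coordinate to $\mathcal V$ when the solution vanishes there and its multiplier is interior. This cannot happen on the diagonal, although $\mathcal Y$ contains diagonal matrices. We overcome the difficulty by replacing each of the last $n_2$ variables by $N$ copies.

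Let $n=n_1+n_2N$, and define the isometry $\iota=I_{n_1}\oplus(I_{n_2}\otimes N^{-1/2}\mathbf 1_N)$, where $\mathbf 1_N$ is the vector of ones. Put

$$\bar X=\iota X_\theta\iota^\top+\rho(I-\iota\iota^\top).$$

This matrix is positive definite, with diagonal blocks $X_1$ and $\rho I_{n_2N}$. In particular, it is feasible. Let $G$ consist of $g_0$ and the singletons at all off-diagonal positions of the last block, except those joining a copy of variable $1$ to a copy of variable $2$ or $3$. This is configuration (B).

Let $\Pi_i$ equal $I_N-\mathbf 1_N\mathbf 1_N^\top/N$ on the copies of variable $i$, and zero elsewhere. For $Y\in\mathcal Y$, define

$$\mathcal JY=\iota(0\oplus Y)\iota^\top-\frac1{N-1}\sum_iY_{ii}\Pi_i.\tag{5.6}$$

This matrix has zero diagonal. Its entries are $Y_{ij}/N$ between copies of different variables $i,j$, and $Y_{ii}/(N-1)$ between distinct copies of $i$. Hence $\mathcal J$ parametrizes exactly the symmetric matrices that are supported on the singleton groups and invariant under permutations of the copies of each variable.

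Put $\bar V=V_0+\mathcal J(tI)$ and

$$S=\bar X^{-1}+\bar V=\iota\big(X_\theta^{-1}+(V_0\oplus tI)\big)\iota^\top+\Big(\frac1\rho-\frac t{N-1}\Big)(I-\iota\iota^\top).$$

Take $N$ so large that $t/(N-1)<\min\{\omega,1/\rho\}$. Then $S\succ0$ by (5.5). On every singleton group, $\bar X$ vanishes and $\bar V$ is interior. Thus $(\bar X,\bar V)$ is a KKT pair, and $\mathcal V$ is spanned by $h$ and the singleton coordinates. The pair is regular by Step 1 and (5.1).

Restrict its form $B_\delta$ to vectors with $v=\alpha h+\theta\mathcal JY$. Since $\bar X\iota=\iota X_\theta$, the isometry $z\mapsto\iota z\iota^\top$ intertwines the operators $\Phi(\delta)$ of $X_\theta$ and $\bar X$. The last term in (5.6) has norm $O(N^{-1/2})\|Y\|$. The set of eigenvalues of $\bar X$ does not depend on $N$, so $\Phi(\theta\zeta)$ is bounded independently of $N$. The restricted form therefore tends to $B^\circ_{\theta\zeta}$ as $N\to\infty$, uniformly for $\zeta\in\mathcal D$ and $\sigma\in[\sigma_1,\sigma_2]$.

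Fix a sufficiently large $N$. By requirement 1 and Rouché's theorem, for each $\sigma\in[\sigma_1,\sigma_2]$ the restricted form is singular at some $\zeta\in\mathcal D$. The full form is invariant under permutations of the copies. Averaging test vectors over these permutations shows that a right null vector of the restriction is a right null vector of the full form. By requirement 2 and Lemma 4.1, the pair is unstable at every $\sigma\in[\sigma_1,\sigma_2]$. Proposition 4.4 now applies. □

**5.3. The characterization.**

THEOREM 5.3 (**Safe constraints**). *Let Assumption 1 hold. Suppose that $p\in\{2,\infty\}$, or that $p=1$ and the system is homogeneous and involves only off-diagonal entries. Then the system is $p$-safe if and only if its solution set is $\{X:X_\Omega=0\}$ for some $\Omega$. If it is not safe, then for every $0<\sigma_1<\sigma_2$ there are $n\ge n_0$ and $G$ for which the ADM fails on $[\sigma_1,\sigma_2]$.*

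*Proof.* Sufficiency follows from Theorem 3.1. Necessity and the last assertion follow from Theorem 5.2. □

For example, the single equality $X_{12}=X_{13}$ is unsafe for all three norms. The normalization $X_{11}=1$ is unsafe for $p=2$ and $p=\infty$, but safe for $p=1$ by Theorem 3.1.

## 6. Concluding remarks.

For a fixed penalty, the ADM of [14] converges under the sparsity constraints on which it was tested. With group $\ell_2$- or $\ell_\infty$-regularization, no other constraint system admits a guarantee that is uniform over the dimension, the groups and the data. The failure occurs at unique, regular KKT pairs with positive definite $S$. The solutions we construct are ill-conditioned, which agrees with the observation in [14] that the ADM works best on well-conditioned problems. The map $T$ of Section 3 is firmly nonexpansive for every $\mathcal A$, so the second $\lambda$-step of [12] removes the failure.

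Our results do not cover the adaptive penalty rule of [14, Section 6.2]. Being almost-everywhere statements, they also do not decide the behavior from the particular starting point $(I,I,0)$ used there. We have not bounded the number of additional variables in Theorem 5.2. Finally, the classification for $p=1$ remains open for general systems that are inhomogeneous or involve the diagonal.
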